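# A sharp finiteness principle for fixed points of quasicontractive multivalued mappings

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider a multivalued self-mapping of a closed convex subset of a Banach space whose values are nonempty, compact, convex and of dimension at most $m$. We prove that it has a fixed point if, for some $\delta<1$, it has a $\delta$-Lipschitz selection on every set of at most $m+2$ points. No continuity is required. For every $m\ge1$ the statement fails with $m+1$ points, even for Lipschitz mappings of the unit ball of an infinite-dimensional Hilbert space. The same threshold governs the solvability of the corresponding mixed variational inequalities in Hilbert spaces. It also decides whether approximate fixed points can be found deterministically with a number of evaluations independent of the dimension of the space.

**Keywords.** Quasicontractive multivalued mapping, Lipschitz selection, finiteness principle, Banach contraction principle, mixed variational inequality.

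**2020 Mathematics Subject Classification:** 47H10, 47H04, 54C65, 65K15

## 1 Introduction

In their study of multivalued mixed variational inequalities, Anh and Muu [1] call a mapping $K$ *quasicontractive* if there is $\delta<1$ such that any two points $x,z$ admit $y\in K(x)$ and $y'\in K(z)$ with $\|y-y'\|\le\delta\|x-z\|$. Both elements may depend on the pair. This is much weaker than contractivity in the Hausdorff distance, which gives a fixed point by Nadler's theorem [9]. The convergence proofs in [1] use additional structure of the cost operator. We ask whether the definition itself supports a contraction principle and, if two points are too few, how many have to be tested at once.

The closest earlier result known to us is the finiteness principle of Fefferman and Shvartsman [2, Theorem 1.2]. Suppose that a mapping on a metric space has as values nonempty compact convex sets of dimension at most $m$ in a Banach space. If it has a $\delta$-Lipschitz selection on every set of at most $2^{m+1}$ points, then it has a global $c_m\delta$-Lipschitz selection, where $c_m$ depends only on $m$. For infinite-dimensional targets the number $2^{m+1}$ is optimal in this statement. Combined with Banach's theorem, it yields a fixed point when $2^{m+1}$ points are tested and $\delta<1/c_m$.

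In this paper we show that the exact number for fixed points is $m+2$. This number suffices for every $\delta<1$, and also for $\delta=1$ on bounded closed convex subsets of uniformly convex spaces. The proof is a short combination of Helly's theorem with a condensing argument.

Most of our work goes into the converse. For each $m\ge1$ we construct a Lipschitz mapping of the Hilbert ball which passes the test on $m+1$ points, with some $\delta<1$, and has no approximate fixed points. In particular, a quasicontractive Lipschitz mapping whose values are segments need not have a fixed point. If triangles are allowed, $\delta$ can be made arbitrarily small. We then draw the consequences for algorithms.

## 2 Fixed Point Theorems

Let $C$ be a nonempty, closed, convex subset of a real Banach space $X$. We write $B$ for the closed unit ball, $B(x,r)$ for closed balls, and $d(x,A)$ for the distance from $x$ to $A$. We use the following terminology.

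• $\mathcal K_m(C)$ is the family of nonempty compact convex subsets of $C$ of affine dimension at most $m$.

• A multivalued mapping is *Lipschitz* if it is so with respect to the Hausdorff distance, and *closed* if its graph is closed.

• A multivalued mapping $K$ on $C$ has *property $S(N,\delta)$* if for every $E\subseteq C$ with at most $N$ points there is $f:E\to X$ such that
$$f(x)\in K(x),\qquad \|f(x)-f(z)\|\le\delta\|x-z\|\quad\forall x,z\in E.$$

Thus the quasicontractive mappings of [1] are those with $S(2,\delta)$ for some $\delta<1$, and the quasinonexpansive ones are those with $S(2,1)$.

Given $K:C\to\mathcal K_m(C)$ and $\delta\ge0$, put
$$K^*(x):=\{y\in X\mid d(y,K(z))\le\delta\|x-z\|\ \ \forall z\in C\}.\tag{2.1}$$
This is the balanced refinement of Shvartsman [11]. The use of Helly's theorem in the next lemma is standard in selection theory (see [2, 11]).

**Lemma 2.1** *If $K$ has property $S(m+2,\delta)$, then $K^*$ is closed, and each $K^*(x)$ is a nonempty convex subset of $K(x)$.*

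*Proof.* Closedness and convexity follow from (2.1), and the choice $z=x$ gives $K^*(x)\subseteq K(x)$. For fixed $x$, the sets
$$\{y\in K(x)\mid d(y,K(z))\le\delta\|x-z\|\},\qquad z\in C,$$
are compact and convex, and lie in an affine space of dimension at most $m$. The sets indexed by $z_0,\dots,z_m$ all contain $f(x)$, where $f$ is a $\delta$-Lipschitz selection on $\{x,z_0,\dots,z_m\}$. By Helly's theorem the whole family has a common point. □

**Theorem 2.1** *Suppose that $K:C\to\mathcal K_m(C)$ has property $S(m+2,\delta)$ with $\delta<1$. Then there is $x^*\in C$ such that*
$$d(x^*,K(z))\le\delta\|x^*-z\|\quad\forall z\in C.\tag{2.2}$$
*In particular, $x^*\in K(x^*)$.*

*Proof.* Inequality (2.2) says that $x^*\in K^*(x^*)$. We apply to $K^*$ the classical argument for condensing mappings (see [5]).

Fix $z_0\in C$, choose $R$ with $K(z_0)\subseteq B(z_0,(1-\delta)R)$, and set $D_0:=C\cap B(z_0,R)$. By (2.1), $K^*(D_0)\subseteq D_0$. Hence the nonempty closed convex sets $D_{j+1}:=\overline{\operatorname{conv}}\,K^*(D_j)$ decrease.

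For bounded $A\subseteq C$, let $\chi(A)$ be the infimum of all $r$ such that $A\subseteq Q+rB$ for some compact $Q\subseteq C$. The closed convex hull of a compact set is compact, so $\chi(\overline{\operatorname{conv}}\,A)=\chi(A)$. If $r>\chi(A)$, then finitely many balls $B(z_i,r)$ with $z_i\in C$ cover $A$, and (2.1) gives
$$K^*(A)\subseteq\bigcup_iK(z_i)+\delta rB.$$
Consequently $\chi(D_j)\le\delta^j\chi(D_0)\to0$. By Kuratowski's intersection theorem, $D:=\bigcap_jD_j$ is nonempty and compact. It is also convex, and $K^*(D)\subseteq D$.

A closed self-mapping of a nonempty compact convex set with nonempty convex values has a fixed point [3]. By Lemma 2.1 this applies to $K^*$ on $D$. □

For $\delta=1$ we combine (2.2) with the asymptotic center method of Lim [7] (see also [4]).

**Theorem 2.2** *Suppose that $X$ is uniformly convex, $C$ is bounded, and $K:C\to\mathcal K_m(C)$ has property $S(m+2,1)$. Then $K$ has a fixed point.*

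*Proof.* Fix $z_0\in C$. Theorem 2.1, applied to $(1-\frac1n)K+\frac1nz_0$, gives $x_n\in C$ with
$$d(x_n,K(z))\le\|x_n-z\|+\tfrac1n\operatorname{diam}C\quad\forall z\in C.\tag{2.3}$$
Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. The continuous convex function $\Psi(z):=\lim_{\mathcal U}\|x_n-z\|$ has a minimizer $z^*$ on the weakly compact set $C$. By uniform convexity it is unique.

Let $y_n$ be a point of $K(z^*)$ nearest to $x_n$. By compactness, $y:=\lim_{\mathcal U}y_n$ exists in $K(z^*)$. From (2.3) we get $\Psi(y)\le\Psi(z^*)$, so $y=z^*$. □

Now let $X$ be a Hilbert space, let $F:C\to\mathcal K_m(X)$, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. The mixed variational inequality (VIP) asks for $x^*\in C$ and $w^*\in F(x^*)$ with
$$\langle w^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\quad\forall x\in C.\tag{2.4}$$

**Corollary 2.1** *Problem (VIP) has a solution in each of the following cases.*

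*(a) For some $0<\beta\le L$, the operator $F$ has a $\beta$-strongly monotone, $L$-Lipschitz selection on every set of at most $m+2$ points.*

*(b) The sets $C$ and $F(C)$ are bounded and, for some $\gamma>0$, the operator $F$ has a $\gamma$-cocoercive selection on every set of at most $m+2$ points.*

*Proof.* For $\alpha>0$, let $p(u)$ minimize $\frac\alpha2\|\cdot-u\|^2+\varphi$ over $C$. The mapping $p$ is nonexpansive. Define $G:X\to\mathcal K_m(X)$ by
$$G(u):=p(u)-\alpha^{-1}F(p(u)).$$
If $u\in G(u)$, then $w^*:=\alpha(p(u)-u)$ belongs to $F(p(u))$, and the optimality condition for $x^*:=p(u)$ is (2.4).

In case (a), take $\alpha=L^2/\beta$. For each of the given selections $f$, the mapping $I-f/\alpha$ is Lipschitz with constant $\delta=\sqrt{1-\beta^2/L^2}$. Thus $G$ has property $S(m+2,\delta)$, and Theorem 2.1 applies.

In case (b), take $\alpha=1/\gamma$. Then $G$ has property $S(m+2,1)$ and maps $X$ into a ball, so Theorem 2.2 applies. □

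For discontinuous mappings it is easy to see that $m+2$ cannot be lowered.

**Example 2.1** Let $C$ be an $(m+1)$-dimensional simplex, and let $K(x)$ be a facet not containing $x$. Any $m+1$ facets share a vertex. So $K$ has property $S(m+1,0)$ and no fixed point. △

**Remark 2.1** *This example relies on discontinuity. If $X=\mathbb R^n$ and $K:C\to\mathcal K_m(C)$ is closed, then $S(2,\delta)$ with $\delta<1$ already gives a fixed point. Indeed, with $z_0$ and $D_0$ as in the proof of Theorem 2.1, Kakutani's theorem applies on $D_0$ to $x\mapsto K(x)\cap(K(z_0)+\delta\|x-z_0\|B)$.*

## 3 Lipschitz Counterexamples

In view of Remark 2.1, one might expect two points to suffice for all sufficiently regular mappings. We show that in infinite dimensions Lipschitz continuity does not save a single point.

Let $B$ be the closed unit ball of a separable infinite-dimensional real Hilbert space. We call a triple $(m,N,\delta)$ *admissible* if there are Lipschitz mappings $f_0,\dots,f_m:B\to B$ such that
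$$K(x):=\operatorname{conv}\{f_0(x),\dots,f_m(x)\}$$
has property $S(N,\delta)$ and $\inf_{x\in B}d(x,K(x))>0$. Such a $K$ is a Lipschitz mapping from $B$ to $\mathcal K_m(B)$.

**Theorem 3.1** *(a) For every $m\ge1$ there is $\delta_m<1$ such that $(m,m+1,\delta_m)$ is admissible.*

*(b) For every $N\ge1$ and $\delta>0$, the triple $(2N-2,N,\delta)$ is admissible.*

The proof is by induction on $N$. We first build a mapping whose fixed points lie near a bounded, noncompact curve. The use of such rays to remove fixed points goes back to Klee [6]. Near the curve we insert, in new orthogonal directions, a very small copy of the preceding counterexample. A set of $N+1$ points then either splits into two well separated parts, to which the induction hypothesis applies, or is so small that a selection can be taken near the new vertices. We divide the argument into three lemmas.

Regard $Y:=L^2([0,1];\mathbb C)$ as a real Hilbert space. For $t\in\mathbb R$ put
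$$u(t)(\omega):=e^{it\omega},\qquad r(t):=\tanh t,\qquad g(t):=r(t)u(t),$$
and let $\Gamma:=g([0,\infty))$. Note that $0\in\Gamma$. We have
$$\|u\|=1,\qquad \|u'\|^2=\tfrac13,\qquad \langle u,u'\rangle=0,\qquad \langle iu,u'\rangle=\tfrac12.$$
Since $r'=1-r^2$, it follows that
$$\langle u,g'\rangle=r',\quad\langle iu,g'\rangle=\frac r2,\quad\|g'\|^2=(1-r^2)^2+\frac{r^2}3\in\Big[\frac14,1\Big],\quad\|g''\|\le5.\tag{3.1}$$

**Lemma 3.1** *There are $\kappa\in(0,\frac1{400}]$, $M>0$ and a $C^1$ function $s$ on $T:=\{x\in Y\mid d(x,\Gamma)<\kappa\}$ such that*
$$\langle x-g(s(x)),g'(s(x))\rangle=0,\qquad\|\nabla s(x)\|\le8.$$
*Moreover, if $t\ge0$ and $\|x-g(t)\|<\kappa$, then*
$$|s(x)-t|\le8\|x-g(t)\|,\qquad\|\nabla s(x)\|\le\frac1{\|g'(t)\|}+M\|x-g(t)\|.\tag{3.2}$$

*Proof.* There is $c_0>0$ such that, for distinct $t,t'\ge0$,
$$\|g(t)-g(t')\|^2=(r(t)-r(t'))^2+2r(t)r(t')\Big(1-\frac{\sin(t-t')}{t-t'}\Big)\ge c_0^2\min\{1,|t-t'|^2\}.$$
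The first summand gives this bound if $\min\{t,t'\}\le1$, and the second gives it otherwise. Choose $\kappa$ with $8\kappa+2\kappa/c_0\le\frac1{50}$.

Let $t\ge0$ and $\|x-g(t)\|<\kappa$, and put $\Phi:=\langle g-x,g'\rangle$. On $[t-\frac1{50},t+\frac1{50}]$ we have
$$\Phi'=\|g'\|^2+\langle g-x,g''\rangle\ge\tfrac14-5\big(\tfrac1{50}+\kappa\big)\ge\tfrac18.$$
Since $|\Phi(t)|\le\|x-g(t)\|$, the function $\Phi$ has exactly one zero $s$ in this interval, and $|s-t|\le8\|x-g(t)\|$.

If also $\|x-g(t')\|<\kappa$ with $t'\ge0$, then $|t-t'|\le2\kappa/c_0$. The zero obtained from $t'$ therefore lies in the same interval and equals $s$. So $s(x)$ is well defined.

By the implicit function theorem, $s$ is $C^1$ and $\nabla s(x)=g'(s)/\Phi'(s)$. Both gradient bounds follow, because $\|g'(s)\|$ and $\Phi'(s)$ differ from $\|g'(t)\|$ and $\|g'(t)\|^2$, respectively, by $O(\|x-g(t)\|)$. □

**Lemma 3.2** *Let either $k=1$, $\delta_0=0.99$, $\mu_0=\frac{100}{101}$, or $k=2$ with arbitrary $\delta_0,\mu_0\in(0,1)$. There is $M>0$ such that, for every sufficiently small $\sigma>0$, one can find $\sigma_1\in(0,\sigma]$, a linear mapping $a:Y\to Y$ with $\|a\|\le\delta_0$, and Lipschitz mappings $b_1,\dots,b_k:Y\to Y$ with $b_j-a$ bounded, for which $A(x):=\operatorname{conv}\{b_1(x),\dots,b_k(x)\}$ has the following properties.*

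*(i) If $\mu_n\in[0,1]$, $y_n\in A(x_n)$ $(n\ge1)$ and $x_n-(1-\mu_n)a(x_n)-\mu_ny_n\to0$, then*
$$\limsup d(x_n,\Gamma)\le\sigma/2,\qquad\limsup\mu_n\le\mu_0.$$

*(ii) If $d(z,\Gamma)\le\sigma$, then on $B(z,\sigma_1)$ there are a selection $y$ of $A$ and an $M$-Lipschitz function $\tau$, with $0\le\tau\le M\sigma\le1$, such that $\tau a+(1-\tau)y$ is $(\delta_0+M\sigma)$-Lipschitz.*

*Proof.* If $k=1$, take $\varepsilon=\frac12$, $\ell=\frac1{100}$ and $h=0$. If $k=2$, take $\varepsilon=\delta_0$, $\ell=1/\mu_0$ and a small $h>0$, to be chosen after $\sigma$. We assume $\sigma\le\kappa/8$. Constants in $O(\cdot)$ are independent of $\sigma$ and $h$. Put
$$a(x):=-i\varepsilon x,\qquad v(t):=g(t)+\ell(1+i\varepsilon)u(t).$$
Let $\psi:Y\to[0,1]$ be a Lipschitz function equal to $1$ where $d(x,\Gamma)\le\kappa/4$ and to $0$ where $d(x,\Gamma)\ge\kappa/2$. Define $b_j:=a$ outside $T$, and
$$b_j(x):=a(x)+\psi(x)\big[v(s(x))+(-1)^jh\,v'(s(x))-a(x)\big],\qquad x\in T.$$
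The bracket and its derivative are bounded on $T$. Hence $b_j-a$ is bounded and locally Lipschitz with a uniform constant, so it is Lipschitz on $Y$.

*Proof of (i).* Let $x\in T$, $s=s(x)$, $\nu\in[0,1]$, and
$$e:=x-(1-\nu)a(x)-\nu v(s).$$
We claim that, if $\|e\|$ is below a constant depending only on $\varepsilon$ and $\ell$, then
$$d(x,\Gamma)=O(\|e\|),\qquad\nu\le\frac1{1+\ell}+O(\|e\|).\tag{3.3}$$

In proving this we evaluate $r,u,g$ and their derivatives at $s$. Put $\theta:=1-\nu$, $w:=x-g$ and $\lambda:=\nu\ell-\theta r$. Substitution gives
$$(1+i\theta\varepsilon)w=\lambda(1+i\varepsilon)u+e.\tag{3.4}$$
Divide by $1+i\theta\varepsilon$ and take the inner product with $g'$. Since $\langle w,g'\rangle=0$ and
$$\frac{1+i\varepsilon}{1+i\theta\varepsilon}=\frac{1+\theta\varepsilon^2+i\nu\varepsilon}{1+\theta^2\varepsilon^2},$$
formula (3.1) yields
$$|\lambda Q|\le2\|e\|,\qquad Q:=(1+\theta\varepsilon^2)r'+\tfrac12\nu\varepsilon r.\tag{3.5}$$

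We now bound $Q$ from below. By (3.2), $s\ge-8\kappa$ and $\|w\|\le9\kappa$. If $s\le1$, then
$$Q\ge1-\tanh^21-4\kappa\ge0.4.$$
If $s\ge1$, then $r\ge\frac34$. For $\|e\|\le\frac15$, equation (3.4) gives $|\lambda|\le\|w\|+\|e\|\le\frac14$. Therefore $\nu(r+\ell)=r+\lambda\ge\frac12$, and
$$Q\ge\frac{3\varepsilon}{16(1+\ell)}.$$
In both cases (3.5) and (3.4) show that $|\lambda|+\|w\|=O(\|e\|)$.

If $s\ge0$, then $d(x,\Gamma)\le\|w\|$ and
$$\nu=\frac{r+\lambda}{r+\ell}\le\frac1{1+\ell}+\frac{|\lambda|}\ell.$$
If $s<0$, then $\lambda=\nu\ell+\theta|r|$. For small $\|e\|$ this gives $\nu\le\lambda/\ell\le\frac12$ and $|r|\le2\lambda$, whence $d(x,\Gamma)\le\|x\|\le2\lambda+\|w\|$. This proves (3.3).

Now consider sequences as in (i). Outside $T$ we have $A(x)=\{a(x)\}$ and $\|x-a(x)\|\ge\|x\|\ge\kappa$. So $x_n\in T$ for large $n$. With $\nu_n:=\mu_n\psi(x_n)$, the corresponding vectors $e_n$ satisfy
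$$\limsup\|e_n\|\le h\sup\|v'\|.$$
By (3.3), $\limsup d(x_n,\Gamma)\le\sigma/2$ and $\limsup\nu_n\le\mu_0$. For $k=1$ this holds because $h=0$ and $1/(1+\ell)=\mu_0$. For $k=2$ it holds once $h$ is small, because $1/(1+\ell)<\mu_0$. Hence $\psi(x_n)=1$ and $\mu_n=\nu_n$ for large $n$, which proves (i).

*Proof of (ii).* Note that $\psi=1$ on $B(z,\sigma)$.

For $k=2$, take $\sigma_1:=\min\{\sigma,h/8\}$, $\tau:=0$ and
$$y(x):=v(s(x))+(s(z)-s(x))\,v'(s(x)).$$
On $B(z,\sigma_1)$ we have $|s(z)-s(x)|\le8\sigma_1\le h$, so $y(x)\in A(x)$. The derivative of $y$ has norm
$$|s(z)-s(x)|\,\|v''(s(x))\|\,\|\nabla s(x)\|=O(\sigma),$$
as required.

For $k=1$, take $\sigma_1:=\sigma$ and $y(x):=v(s(x))$. Fix $t\ge0$ with $\|z-g(t)\|\le2\sigma$. On $B(z,\sigma)$ we have $\|x-g(t)\|\le3\sigma$ and $|s(x)-t|\le24\sigma$. Put
$$W:=a(g(t))-v(t)=-(r(t)+\ell)(1+i\varepsilon)u(t),$$
and let $\vartheta\in\mathbb R$ minimize $\|v'(t)+\vartheta W\|$. Since $\|W\|\ge\ell$, we have $\vartheta=O(1)$. The function
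$$\tau(x):=\vartheta\,(s(x)-t)+24|\vartheta|\sigma$$
is $8|\vartheta|$-Lipschitz and takes values in $[0,48|\vartheta|\sigma]$.

The derivative of $\tau a+(1-\tau)y$ at $x$ in a direction $\Delta$ is
$$\langle\nabla s(x),\Delta\rangle\big[(1-\tau(x))v'(s(x))+\vartheta\big(a(x)-v(s(x))\big)\big]+\tau(x)a(\Delta).$$
The bracket equals $v'(t)+\vartheta W+O(\sigma)$. By (3.2), the derivative therefore has norm at most
$$\frac{d(v'(t),\mathbb RW)}{\|g'(t)\|}+O(\sigma).\tag{3.6}$$
At $t$ we have $r\in[0,1)$, so (3.1) gives
$$\langle g',(1+i\varepsilon)u\rangle=1-r^2+\tfrac r4\ge\tfrac14.$$
Since $\|g'\|\le1$ and $|1+i\varepsilon|^2=\frac54$, it follows that $d(g',\mathbb RW)\le\sqrt{19/20}\,\|g'\|$. Also,
$$\|v'-g'\|=\ell\sqrt{5/12}\le0.013\,\|g'\|.$$
Thus the fraction in (3.6) is at most $\sqrt{19/20}+0.013<0.99$. □

**Lemma 3.3** *Suppose that $(m,N,\delta')$ is admissible, where $\delta'<1$. Then $(m+1,N+1,\delta)$ is admissible for some $\delta<1$, and $(m+2,N+1,\delta)$ is admissible for every $\delta>\delta'$.*

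*Proof.* Let $K'=\operatorname{conv}\{f_0,\dots,f_m\}$ be the given mapping on the unit ball of a Hilbert space $X'$, and choose $\eta\in(0,1]$ with $d(x',K'(x'))\ge\eta$ on that ball. Extend each $f_j$ to $X'$ by composing it with the metric projection onto the ball. The projection is nonexpansive and fixes the points of the ball, so both $S(N,\delta')$ and the bound $\eta$ are preserved. Hence
$$\|x'-ty'\|\ge\eta/2\qquad\forall x'\in X',\ y'\in K'(x'),\ t\in[1-\eta/2,1].\tag{3.7}$$

For the first assertion, use Lemma 3.2 with $k=1$, and choose $q\in(0,1)$ so close to $1$ that
$$\frac{1-\mu_0}{1-q\mu_0}>1-\frac\eta2.\tag{3.8}$$
For the second, use it with $k=2$, $\delta_0<\min\{\delta,1\}$ and $\mu_0<\eta/2$, and put $q=0$. Then (3.8) holds again.

These parameters are now fixed. Let $\sigma\in(0,\frac14)$ be small, and put $c:=\sigma\sigma_1/N<\sigma/4$. Write $\xi=(x,x')$ for points of $Y\oplus X'$. Let $\zeta:Y\oplus X'\to[0,1]$ be a $(4/\sigma)$-Lipschitz function equal to $1$ where $d(\xi,\Gamma\times\{0\})\le3\sigma/4$ and to $0$ where this distance is at least $\sigma$. Then $c\zeta$ is $4\sigma$-Lipschitz. Define
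$$K(\xi):=\operatorname{conv}\Big(\big[\{a(x)\}\times c\zeta(\xi)K'(x'/c)\big]\cup\big[A(x)\times\{qx'\}\big]\Big).$$
This is the convex hull of $m+1+k$ Lipschitz mappings.

*Step 1. We show that $\inf_\xi d(\xi,K(\xi))>0$.* Otherwise there are $\xi_n=(x_n,x_n')$, $\mu_n\in[0,1]$, $y_n\in A(x_n)$ and $y_n'\in K'(x_n'/c)$ such that
$$x_n-(1-\mu_n)a(x_n)-\mu_ny_n\to0,\qquad(1-q\mu_n)x_n'-(1-\mu_n)c\zeta(\xi_n)y_n'\to0.$$
Put $t_n:=(1-\mu_n)/(1-q\mu_n)\in[0,1]$. Since $1-q\mu_n\ge1-q>0$, we obtain
$$x_n'/c-t_n\zeta(\xi_n)y_n'\to0.\tag{3.9}$$
In particular, $\limsup\|x_n'\|\le c<\sigma/4$. By Lemma 3.2(i) and (3.8), for large $n$ we have $\zeta(\xi_n)=1$ and $t_n\ge1-\eta/2$. Then (3.9) contradicts (3.7).

*Step 2. We show that $K$ has property $S\big(N+1,\max\{\delta_0,\delta',q\}+O(\sigma)\big)$.* Here the constant in $O(\cdot)$ is independent of $\sigma$. Let $E$ have at most $N+1$ points. There are three cases.

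First, suppose that $\operatorname{diam}E>\sigma_1$. The graph joining points of $E$ at distance at most $\sigma_1/N$ is disconnected. So $E$ splits into two nonempty parts at distance greater than $\sigma_1/N$, each with at most $N$ points. On each part choose a $\delta'$-Lipschitz selection $y'$ of $x'\mapsto cK'(x'/c)$, and set
$$f(\xi):=(a(x),\zeta(\xi)y'(x'))\in K(\xi).$$
Since $\|y'\|\le c$, the mapping $f$ has Lipschitz constant at most $\max\{\delta_0,\delta'\}+4\sigma$ on each part. For $\xi,\bar\xi$ in different parts,
$$\|f(\xi)-f(\bar\xi)\|\le\delta_0\|\xi-\bar\xi\|+2c\le(\delta_0+2\sigma)\|\xi-\bar\xi\|.$$

Second, if $\zeta$ vanishes on $E$, then $f(\xi):=(a(x),0)$ is a $\delta_0$-Lipschitz selection.

Finally, suppose that $\operatorname{diam}E\le\sigma_1$ and $\zeta(z,z')>0$ for some $(z,z')\in E$. Then $d(z,\Gamma)\le\sigma$, and all $\xi\in E$ satisfy $x\in B(z,\sigma_1)$ and $\|x'\|\le2\sigma$. With $\tau$ and $y$ from Lemma 3.2(ii), set
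$$f(\xi):=\tau(x)\big(a(x),c\zeta(\xi)f_0(x'/c)\big)+(1-\tau(x))\big(y(x),qx'\big)\in K(\xi).$$
The first component depends only on $x$ and is $(\delta_0+M\sigma)$-Lipschitz. The second component is
$$qx'+\tau(x)\big[c\zeta(\xi)f_0(x'/c)-qx'\big].$$
On $E$ the bracket has norm at most $3\sigma$ and Lipschitz constant at most $\operatorname{Lip}(f_0)+4\sigma+1$. Since $\tau\le M\sigma$ and $\tau$ is $M$-Lipschitz, their product is $O(\sigma)$-Lipschitz. Thus $f$ has Lipschitz constant at most $\max\{\delta_0,q\}+O(\sigma)$.

*Step 3.* Fix $\sigma$ so small that the constant in Step 2 is less than $1$ for the first assertion, or less than $\delta$ for the second. Every point of $K(\xi)$ has norm at most $\max\{\delta_0,q\}\|\xi\|$ plus a constant. So $K$ maps a sufficiently large ball about the origin into itself. Rescaling this ball to the unit ball finishes the proof. □

*Proof of Theorem 3.1.* Lin and Sternfeld [8] proved that every noncompact bounded closed convex subset of a Banach space admits a Lipschitz self-mapping $f$ with $\inf_x\|x-f(x)\|>0$. Property $S(1,0)$ holds trivially, so $(0,1,0)$ is admissible.

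Applying the first assertion of Lemma 3.3 $m$ times gives (a). Applying the second $N-1$ times, with increasing constants below $\min\{\delta,1\}$, gives (b). □

Theorem 3.1(a) shows that $m+2$ is optimal in Theorems 2.1 and 2.2 even for Lipschitz mappings. It is also optimal in both parts of Corollary 2.1.

**Corollary 3.1** *For every $m\ge1$ there are $\beta>0$ and a bounded Lipschitz operator $F$ on $B$, with compact convex values of dimension at most $m$, such that (VIP) with $C=B$ and $\varphi=0$ has no solution, although on every set of at most $m+1$ points $F$ has a selection that is $\beta$-strongly monotone, $2$-Lipschitz and $\frac12$-cocoercive.*

*Proof.* Take $K$ from Theorem 3.1(a), and put $F:=I-K$ and $\beta:=1-\delta_m$. If $f$ is $\delta_m$-Lipschitz, then $I-f$ has the three stated properties.

Suppose that $x^*$ and $w^*=x^*-y$, with $y\in K(x^*)$, satisfy (2.4). Taking $x=y$ gives $x^*=y\in K(x^*)$, a contradiction. □

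**Remark 3.1** *We have not determined the least possible $\delta_m$. If one asks only for a principle valid for Lipschitz mappings and sufficiently small $\delta$, then Theorems 2.1 and 3.1(b) place the required number of points between $\lfloor m/2\rfloor+2$ and $m+2$. We do not know its exact value.*

## 4 Algorithms

We now count the evaluations $z\mapsto K(z)$ needed to find a point with $d(z,K(z))\le\varepsilon$. One evaluation returns the whole set $K(z)$.

By (2.2), every set $K(z)$ contains a point that is closer to $x^*$ than $z$ is, by the factor $\delta$. We do not know which point this is, so we follow a finite net of candidates.

**Algorithm 4.1.** Fix a tolerance $\varepsilon>0$ and a point $x^0\in C$. Put
$$q:=\frac{1+\delta}2,\qquad R_k:=\frac{q^k}{1-\delta}\max_{y\in K(x^0)}\|y-x^0\|,\qquad Z_0:=\{x^0\}.$$

*Iteration $k$ $(k=0,1,2,\dots)$.* Evaluate $K(z)$ for all $z\in Z_k$.

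If $d(z,K(z))\le\varepsilon$ for some $z\in Z_k$, return this point.

Otherwise, for each $z\in Z_k$ choose a maximal subset of $K(z)\cap B(z,2R_k)$ whose points have mutual distances greater than $(q-\delta)R_k$. Let $Z_{k+1}$ be the union of these subsets, and pass to iteration $k+1$.

**Theorem 4.1** *Under the assumptions of Theorem 2.1, let $m\ge1$, $J:=\big(1+\frac{16}{1-\delta}\big)^m$ and $\varepsilon\le2R_0$. Then Algorithm 4.1 stops after at most*
$$2J\,(2R_0/\varepsilon)^{\log J/\log(1/q)}$$
*evaluations, whatever the space $X$.*

*Proof.* Let $x^*$ satisfy (2.2). We show by induction that $d(x^*,Z_k)\le R_k$. For $k=0$ this follows from (2.2) with $z=x^0$.

Suppose that $z\in Z_k$ and $\|z-x^*\|\le R_k$. By (2.2) there is $y\in K(z)$ with $\|y-x^*\|\le\delta R_k$. Hence
$$d(z,K(z))\le\|z-y\|\le2R_k.\tag{4.1}$$
If the algorithm continues, then by maximality some point of $Z_{k+1}$ lies within $(q-\delta)R_k$ of $y$, and so within $R_{k+1}$ of $x^*$.

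By (4.1), the algorithm stops at an iteration
$$k\le1+\frac{\log(2R_0/\varepsilon)}{\log(1/q)}.$$
Each set $K(z)\cap B(z,2R_j)$ has diameter at most $4R_j$ and dimension at most $m$. A comparison of volumes shows that the subset chosen from it has at most $J$ points. The number of evaluations is therefore at most $1+J+\dots+J^k\le2J^k$. □

With one point fewer, no bound independent of the dimension is possible, although in $\mathbb R^n$ the mappings below do have fixed points by Remark 2.1. The proof uses the resisting oracle technique of Nemirovsky and Yudin [10].

**Theorem 4.2** *For every $m\ge1$ there are $\delta<1$, $\eta>0$ and $L$ with the following property. Let $B_n$ be the Euclidean unit ball of $\mathbb R^n$. Consider any deterministic method which chooses $x^1,x^2,\dots\in B_n$, each point depending on the values of the mapping at the preceding points. Then there is an $L$-Lipschitz mapping $K_n:B_n\to\mathcal K_m(B_n)$ with property $S(m+1,\delta)$ for which*
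$$d(x^k,K_n(x^k))\ge\eta\qquad\forall k\le n/(m+2).$$

*Proof.* Let $K=\operatorname{conv}\{f_0,\dots,f_m\}$ be the mapping of Theorem 3.1(a), acting in a Hilbert space $X$. Let $L$ be its Lipschitz constant, and put $\delta:=\delta_m$ and $\eta:=\inf_xd(x,K(x))$.

While answering the queries, we construct a linear isometry $U:\mathbb R^n\to X$ on an increasing sequence of subspaces. When the method presents $x^k$, we first extend $U$ so that its domain contains $x^k$. We then extend it so that its range contains $f_0(Ux^k),\dots,f_m(Ux^k)$, and we answer $U^{-1}K(Ux^k)$. Each query uses at most $m+2$ new dimensions, so this is possible for all $k\le n/(m+2)$.

Finally, extend $U$ to all of $\mathbb R^n$ and set $K_n(x):=U^*K(Ux)$. Since $U$ and its adjoint $U^*$ are nonexpansive, $K_n$ maps $B_n$ to $\mathcal K_m(B_n)$, is $L$-Lipschitz and has property $S(m+1,\delta)$.

Each set $K(Ux^k)$ lies in the range of $U$. Hence $K_n$ agrees with all the answers given, and
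$$d(x^k,K_n(x^k))=d(Ux^k,K(Ux^k))\ge\eta.$$
□
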